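# Tight Bounds For Learning Optimal Finite Support Auctions From Revenue Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A paper of Elkind [3] considers $n$ independent bidders, each with $K$ known possible values of unknown probability. It shows that a revenue-maximizing single-item auction can be learned with $O(n^2K^2)$ calls to an oracle that compares the expected revenues of two order-based auctions. In this paper we determine the complexity of this problem for an exact oracle. For all $n\ge2$ and $K\ge3$, the number of calls needed in the worst case over supports and probabilities is $\Theta(nK^2+nK\log n)$. The upper bound is attained by a deterministic polynomial-time algorithm, and the lower bound holds for randomized algorithms. Next, we show that the quadratic dependence on $K$ requires widely spread values. If all values are $b$-bit integers, then $O(nK\log n\,(\log n+b\log K))$ calls suffice, whatever the probabilities. For polynomially bounded integer values this is $O(nK\log^3(nK))$, which is optimal up to logarithmic factors.

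## 1 Introduction

The revenue-maximizing auction for a single object and independent bidders was described by Myerson [10]. It converts each bid into a virtual utility, flattens ("irons") the virtual utilities where they fail to be monotone, and awards the object according to the result. Both steps depend on the bidders' value distributions. A seller who does not know these distributions has to learn the auction from whatever feedback is available.

Elkind [3] studied a very weak form of feedback. The seller knows the $K$ possible values of each of the $n$ bidders, but not their probabilities. She may propose two auctions and is told only which one earns more in expectation. The proposals are *order-based auctions*, each described by an ordering of all possible bids and a cutoff point. The main result of [3] is that $O(n^2K^2)$ comparisons suffice to find an optimal auction, and that $O(nK\log n)$ suffice if the distributions are promised to be regular. Remark 5 of that paper observes that new ideas would be needed to remove the quadratic dependence on $K$. To our knowledge, the general bound has not been improved, and no matching lower bound was known.

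Our main result is that the worst-case number of comparisons is
$$\Theta(nK^2+nK\log n)\qquad\text{for all } n\ge2,\ K\ge3 .$$
The algorithm (Theorem 1) is deterministic and saves a factor of order $\min\{n,\ nK/\log n\}$ over [3]. The lower bound (Theorems 3 and 4) applies to randomized algorithms that may compare any two order-based auctions. In particular, no algorithm avoids the quadratic dependence on $K$ for all supports. The reason is that one pair of values, out of $\Omega(nK^2)$ candidates, may have its virtual utilities in the wrong order. We construct supports on which any comparison inspects at most one candidate.

These supports can be written down in polynomially many bits, but they span an enormous range. We then show that a wide range is necessary. If the values are $b$-bit integers, a second deterministic algorithm (Theorem 2) makes $O(nK\log n\,(\log n+b\log K))$ comparisons. It assumes nothing about regularity or about the size or precision of the probabilities. For example, on the support $\{1,\dots,K\}$ the bound drops from $O(n^2K^2)$ to $O(nK\log^3(nK))$, while $\Omega(nK\log n)$ comparisons are needed on every support with $K\ge3$. The main tool is a way to certify that one range of bids belongs entirely below another without comparing all pairs.

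Throughout the paper the oracle is exact, as in Section 5.2 of [3], although it may break ties arbitrarily. We do not treat the oracle with additive error that [3] analyzes for regular distributions.

**Related work** The bound $O(n^2K^2)$ is the one quoted for this model in the later literature [2, 12]. Most of that literature assumes access to samples of the bidders' values [2, 6, 12], or to their responses to posted prices [11], and aims at approximate optimality. Cohen-Addad et al. [1] show that a linear function can be optimized over any family of subsets of a $d$-element set with $\tilde O(d^2)$ comparisons. The direct encoding of our problem in their framework has an element for each bid vector and winner, so $d$ is exponential in $n$, and is of order $K^2$ already for two bidders.

We take from [3] the comparison of two groups of bids by exchanging them, and the rule for gluing adjacent groups. The characterization in Section 3 is a form of Myerson's ironing. It is also essentially the classical description of optimal single-machine schedules for chains of jobs [7, 9, 13]. Finally, the exchanges of [3] compare only bids of different bidders, a restriction that is studied in bipartite sorting [5]. There, checking that all items of one color lie below all items of the other requires comparing all pairs. This is the source of our hard instances, and the work lies in showing that arbitrary revenue comparisons do no better.

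## 2 Preliminaries and notation

There are $n\ge2$ bidders with independent values. The value $v_i$ of bidder $i$ equals $w_i^k$ with probability $g_i^k>0$, where $k=1,\dots,K$, $K\ge2$, and $0\le w_i^1<\dots<w_i^K$. Set $s_i^k=\Pr[v_i\ge w_i^k]$. The *virtual utility* $c_i^k$ is defined by
$$g_i^kc_i^k=w_i^ks_i^k-w_i^{k+1}s_i^{k+1},\tag{1}$$
where the last term is absent for $k=K$. The distribution is *regular* if $c_i^k$ is nondecreasing in $k$.

We call $x=(i,k)$ a *point* owned by bidder $i$, and write $g_x,c_x$ for $g_i^k,c_i^k$. The seller is represented by a bidder $0$ with a single point $\perp$, for which $g_\perp=1$ and $c_\perp=0$. The points $(i,K)$ are the *top* points. The points $(i,1)$ and $\perp$ are the *bottom* points. A *profile* consists of one realized point for each bidder, including bidder $0$.

An ordering of points is *valid* if each bidder's points appear in increasing order. A valid ordering $\pi$ of all points defines an *order-based auction*: the last realized point wins, and its owner pays the smallest value with which he would still have won. If $\perp$ wins, the object is not sold. We denote the expected revenue by $R(\pi)$, and call $\pi$ *optimal* if no truthful, individually rational auction earns more. We use the following known result.

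**Proposition 1** ([3, Theorem 1, Proposition 1 and Remark 1]). *In a truthful, individually rational auction, let $q_x$ be the probability that $x$ wins given that it is realized. Then $q_x$ is nondecreasing along each bidder's points, and the expected revenue is at most $\sum_x g_xc_xq_x$, the expected virtual utility of the winning point. Equality holds for deterministic truthful auctions with threshold payments, and in particular for order-based auctions.*

A *learning algorithm* receives the values $w_i^k$ and must output an optimal ordering. It may call $\mathtt{Compare}(\pi,\pi')$ on any two valid orderings. The call returns $1$ if $R(\pi)<R(\pi')$, returns $0$ if $R(\pi)>R(\pi')$, and may return either answer otherwise. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Running times refer to rational values and are measured in the size of the input.

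For a nonempty set $X$ of points, let $g(X)=\sum_{x\in X}g_x$, and define its *average* by $c(X)=\sum_{x\in X}g_xc_x/g(X)$. An *interval* is a nonempty sequence of consecutive points of one bidder. For an interval $X$ of a bidder $i\ge1$, let $\ell(X)$ be the value of its first point. If $X$ contains the top point, then summing (1) gives $c(X)=\ell(X)$. Otherwise, let $u(X)$ be the value of the point that follows $X$, and set $d(X)=u(X)-\ell(X)$. Summing (1) now gives
$$g(X)\,(\ell(X)-c(X))=d(X)\Pr[v_i\ge u(X)],\qquad g(X)\,(u(X)-c(X))=d(X)\Pr[v_i\ge \ell(X)].\tag{2}$$
In particular, $c(X)<\ell(X)$ in this case. If an interval $Y$ of the same bidder immediately follows $X$ and does not contain the top point, then (2) yields
$$\frac{g(X)}{g(Y)}=\frac{d(X)}{d(Y)}\cdot\frac{u(Y)-c(Y)}{\ell(X)-c(X)}.\tag{3}$$

**Lemma 1** (cf. [3, Lemma 6]). *Let $X$ and $Y$ be intervals with different owners. If $X$ immediately precedes $Y$ in a valid ordering, then exchanging them changes the revenue by*
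$$p\,g(X)g(Y)\,(c(X)-c(Y)),$$
*where $p$ is the probability that the realized points of all remaining bidders precede $X$. Consequently, one call to $\mathtt{Compare}$ establishes either $c(X)\le c(Y)$ or $c(X)\ge c(Y)$.*

*Proof.* The winner changes exactly when some $x\in X$ and $y\in Y$ are realized and all other realized points precede $X$. It then changes from $y$ to $x$, so the formula follows from Proposition 1. For the last claim, place all points of the remaining bidders before $X$, so that $p=1$. □

We refer to such a call as a *test* of $X$ against $Y$. Since $w_i^k$ is the average of the interval from $(i,k)$ to $(i,K)$, we can also test an interval against any value of another bidder. Two intervals with the same owner cannot be tested against each other.

## 3 Sorted orderings

In this section, we give a local condition under which an ordering is optimal. For a sequence $X$ of points, let $\mathrm{hi}(X)$ be the largest average of a nonempty suffix of $X$. Let $\mathrm{lo}(X)$ be the smallest average of a nonempty prefix. A *block* is an interval $X$ with $\mathrm{hi}(X)=c(X)$ or, equivalently, $\mathrm{lo}(X)=c(X)$. Every single point is a block.

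**Lemma 2.** *(i) If $X$ and $X'$ are blocks of one bidder, $X'$ immediately follows $X$, and $c(X)\ge c(X')$, then $XX'$ is a block.*

*(ii) If $X$ is a concatenation of blocks, then $\mathrm{hi}(X)$ and $\mathrm{lo}(X)$ are attained by a suffix and a prefix that consist of whole blocks. In particular, both lie between the smallest and the largest block average.*

*Proof.* (i) A suffix contained in $X'$ has average at most $c(X')\le c(XX')$. Any other proper suffix is the complement of a prefix of $X$, and that prefix has average at least $c(X)\ge c(XX')$.

(ii) Let $t$ be the largest average of a suffix made of whole blocks. Consider a suffix $S$ that begins inside a block $Y$. If $c(Y)\le t$, then $S\cap Y$ and the rest of $S$, if any, both have average at most $t$. If $c(Y)>t$, then $c(Y\setminus S)>t$, and $c(S\cup Y)\le t$ implies $c(S)\le t$. The argument for $\mathrm{lo}$ is symmetric. □

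Replacing adjacent blocks by their union, when the union is a block, is called *gluing*. A *run* of a sequence is a maximal segment with a single owner. For a sequence $\pi$ of points, define
$$\Phi(\pi)=\sum_{x\text{ before }y}g_xg_yc_y .$$

**Proposition 2.** *Let $\pi$ be a valid ordering of the points of some set of bidders. The following are equivalent:*

*(a) $\pi$ maximizes $\Phi$ among the valid orderings of these points;*

*(b) $\mathrm{hi}(Z)\le\mathrm{lo}(Z')$ whenever $Z'$ is the run that follows the run $Z$;*

*(c) $\pi$ is a concatenation of blocks with nondecreasing averages.*

*We call such an ordering* sorted. *A sorted ordering of all points is optimal.*

*Proof.* Exchanging a suffix $S$ of $Z$ with a prefix $P$ of $Z'$ preserves validity and changes $\Phi$ by $g(S)g(P)(c(S)-c(P))$. Hence (a) implies (b).

Assume (b). In each run $Z$, start from single points and apply Lemma 2(i) until the block averages increase. The first block then has average at least $\mathrm{lo}(Z)$, and the last has average at most $\mathrm{hi}(Z)$. This gives (c).

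Assume (c), and let $\bar c_x$ be the average of the block containing $x$. A nondecreasing function $q$ on a block $X$ is a constant plus a nonnegative combination of indicators of suffixes. Therefore
$$\sum_{x\in X}g_xc_xq_x\le\sum_{x\in X}g_x\bar c_xq_x,$$
with equality if $q$ is constant. If $\pi$ contains all points, Proposition 1 now bounds the revenue of every truthful, individually rational auction by the expected maximum of $\bar c$ over the realized points. The ordering $\pi$ attains this bound: its winning probabilities are constant on blocks, and its winner maximizes $\bar c$.

Finally, the terms of $\Phi$ that pair a point of bidder $i$ with a point of bidder $j\neq i$ add up to the expected virtual utility of the later of their two realized points. The preceding argument, applied to these two bidders alone, shows that $\pi$ maximizes this quantity. The remaining terms are the same for all valid orderings. This gives (a). □

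## 4 Learning the optimal auction

### 4.1 Arbitrary supports

Our first algorithm maintains a list $\mathcal L$ of disjoint blocks with two properties.

(I1) Each bidder's blocks appear in increasing order and cover a suffix of his points.

(I2) If $Y$ precedes $Y'$ and their owners differ, then $c(Y)\le c(Y')$.

By (I2), any two blocks in different runs of $\mathcal L$ are in the right order, even if they have the same owner. Nothing is required within a run. A run has at most $K$ blocks, so this uncertainty costs only $O(K)$ tests per insertion.

Initially $\mathcal L$ consists of $\perp$ followed by the top points in order of value. No tests are needed for this, since $c_i^K=w_i^K$. For each bidder $i$ and $k=K-1,\dots,1$, we then call the procedure of Figure 1 with $X=\{(i,k)\}$. Step 3 is adapted from the procedure $\mathtt{Insert}$ of [3].

> $\mathtt{Place}(X)$, where $X$ is a block of bidder $i$:
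>
> 1. Let $X'$ be the first block of bidder $i$ in $\mathcal L$. Test $X$ against every block $Y$ of the run that follows the run of $X'$, if there is such a run. If some answer is $c(X)\ge c(Y)$, delete $X'$ from $\mathcal L$, replace $X$ by $XX'$, and repeat Step 1.
> 2. Let $Z_1,\dots,Z_t$ be the runs before $X'$. By binary search on their last blocks, find $j\in\{0,\dots,t\}$ such that $c(X)$ is at least the average of the last block of $Z_j$ and at most that of the last block of $Z_{j+1}$. Ignore $Z_0$ and $Z_{t+1}$, here and below.
> 3. Test each block $Y$ of $Z_j$ and $Z_{j+1}$ against $X$. Label it *low* if the answer is $c(Y)\le c(X)$, and *high* otherwise. While a high block is immediately followed by a low block of the same run, glue them and label the union by a new test.
> 4. Insert $X$ just before the first high block of these runs, or just after these runs if they have no high block. If $t=0$, insert $X$ at the front.

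**Fig. 1.** The procedure $\mathtt{Place}(X)$

**Theorem 1.** *For any supports and any probabilities, the algorithm finds an optimal ordering in polynomial time, using at most*
$$n(K-1)\bigl(\lceil\log_2 nK\rceil+4K\bigr)=O(nK^2+nK\log n)$$
*calls to $\mathtt{Compare}$.*

*Proof.* If Step 1 glues $X$ to $X'$, then $c(X)\ge c(Y)\ge c(X')$, so $XX'$ is a block by Lemma 2(i). By (2), this never happens when $X'$ is the top point, so $X'$ always exists. Deleting a block preserves (I2). When Step 1 ends, $c(X)$ is at most the average of every block in the run that was tested. By (I2), the same holds for every block of another bidder that comes after $X'$.

The runs $Z_1,\dots,Z_t$ contain no block of bidder $i$, so the tests in Steps 2 and 3 are allowed. The binary search only needs two adjacent answers of the stated kind, and does not require the answers to be monotone. By (I2), all blocks in $Z_1,\dots,Z_{j-1}$ have average at most $c(X)$, and all blocks in $Z_{j+2},\dots,Z_t$ have average at least $c(X)$.

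The gluing in Step 3 is justified by Lemma 2(i). It preserves (I2), because the average of the union lies between the averages of its parts. Afterwards, low blocks precede high blocks in each of the two runs. Moreover, if $Z_j$ has a high block, then (I2) shows that every block of $Z_{j+1}$ has average at least $c(X)$. Hence Step 4 preserves (I2). It preserves (I1) because $X$ is inserted before $X'$.

At the end $\mathcal L$ is a valid ordering of all points. By (I2) and Lemma 2(ii), it satisfies condition (b) of Proposition 2, so it is optimal.

There are $n(K-1)$ calls to $\mathtt{Place}$. Since $t<nK$, each makes at most $\lceil\log_2 nK\rceil+3K$ tests, plus at most $K$ further tests for each gluing. There are at most $n(K-1)$ gluings altogether. □

### 4.2 Supports of bounded spread

Let $b\ge1$. We say that the supports have *spread at most $2^b$* if
$$w_i^K-w_i^1\le2^b\,(w_i^{k+1}-w_i^k)\qquad\text{for all $i$ and all $k<K$.}$$
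This holds if the values are $b$-bit integers. It also holds, with $b=\lceil\log_2K\rceil$, if each support is an arithmetic progression. We make this assumption for the rest of the section.

Checking condition (b) of Proposition 2 directly takes one test for each suffix of $Z$ and each prefix of $Z'$. The next lemma reduces this quadratic cost. It uses the fact that, by (3), the known values constrain the unknown probabilities.

**Lemma 3.** *Let $A$ and $B$ be intervals with different owners, each given as a concatenation of at most $r$ blocks, called pieces. There is a procedure $\mathtt{Separate}(A,B)$ that makes $O(rb)$ tests and does one of the following:*

*(i) it correctly reports that $\mathrm{hi}(A)\le\mathrm{lo}(B)$;*

*(ii) it returns a suffix $S$ of $A$ and a prefix $P$ of $B$, made of whole pieces, such that $S$ and $P$ are blocks and a test of $S$ against $P$ gave the answer $c(S)\ge c(P)$.*

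*Proof.* In this proof, suffixes are suffixes of $A$ and prefixes are prefixes of $B$, all made of whole pieces. By Lemma 2(ii), no others need to be considered. A *violation* is a pair $(S,P)$ whose test gives the answer $c(S)\ge c(P)$.

First, any violation $(S,P)$ can be turned into one of the form (ii) with $O(r)$ tests. For $j=1,2,\dots$, test $S$ without its first $j$ pieces against $P$, and test $S$ against $P$ without its last $j$ pieces, omitting empty sets. Whenever this gives a violation, adopt it and restart from $j=1$. A restart at step $j$ costs $O(j)$ tests and removes $j$ pieces, so the total cost is $O(r)$. At the end, every shorter suffix $S'$ has $c(S')\le c(P)\le c(S)$, and every shorter prefix $P'$ has $c(P')\ge c(S)\ge c(P)$. Thus $S$ and $P$ are blocks.

It remains to find a violation or establish (i). If $A$ or $B$ is $\{\perp\}$, test all pairs. If $A$ contains a top point, then its shortest suffix has the largest average, and we test it against every prefix. Both cases take at most $r$ tests. Otherwise we proceed in three stages. Let $\beta=\mathrm{lo}(B)$, a number that the procedure does not know.

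*Stage 1: locating $\beta$.* Let $x_1>\dots>x_m$ be the values $\ell(S)$ of the suffixes, and set $j=0$. For each prefix $P$ in turn, increase $j$ as long as $j<m$ and a test gives $c(P)\le x_{j+1}$. This takes at most $2r$ tests. At the end, $\beta\le x_j$ if $j>0$, and $\beta\ge x_{j+1}$ if $j<m$. Discard the suffixes with $\ell(S)\in\{x_{j+1},\dots,x_m\}$, since they satisfy $c(S)<\ell(S)\le\beta$. If $j=0$, report (i). Otherwise set $\omega=x_j$, so that $\omega\ge\beta$.

*Stage 2: forming classes.* Divide the remaining suffixes into classes according to the pair
$$\bigl(\lfloor\log_{5/4}(\ell(S)-\omega)\rfloor,\ \lfloor\log_{5/4}d(S)\rfloor\bigr),$$
and divide the prefixes into classes according to $\lfloor\log_{5/4}d(P)\rfloor$. The suffix with $\ell(S)=\omega$ is a class by itself, and so is a prefix that contains a top point. Each of the three integers is monotone in the number of pieces, and takes $O(b)$ values by the spread assumption. Hence there are $O(b)$ classes, and the members of a class have consecutive numbers of pieces.

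In each class of prefixes, find a member $P_1$ that minimizes $g(P)(c(P)-\omega)$. Two prefixes $P\subset P'$ are compared in this respect by testing $P'\setminus P$ against $\omega$, so this takes at most $r$ tests in total.

*Stage 3: scanning each pair of classes.* For each class $\Gamma$ of suffixes and each class $\Gamma'$ of prefixes, let $S_0$ and $P_0$ be their shortest members, and repeat the following phase.

- Test $S_0$ against $P_0$ and against $P_1$. If a violation is found, stop.
- For $j=1,2,\dots$, let $S\in\Gamma$ have $j$ more pieces than $S_0$, and let $P\in\Gamma'$ have $j$ more pieces than $P_0$. Omit the tests for whichever does not exist.
  - Test $S\setminus S_0$ against $P_0$ and against $P_1$. If either answer is "$\ge$", set $S_0=S$ and start a new phase.
  - Test $P\setminus P_0$ against $S_0$. If the answer is "$\le$", set $P_0=P$ and start a new phase.
- When neither $S$ nor $P$ exists, the scan of $(\Gamma,\Gamma')$ is complete.

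If all scans are completed, report (i). A phase that is interrupted at step $j$ makes $O(j)$ tests and lengthens $S_0$ or $P_0$ by $j$ pieces. A scan therefore makes $O(|\Gamma|+|\Gamma'|)$ tests, and all scans together make $O(rb)$.

*Correctness.* During a scan, no member of $\Gamma$ shorter than $S_0$ has a larger average than $S_0$. Indeed, suppose that $S_0$ is replaced by $S$ because $c(S\setminus S_0)\ge t$, where $t$ is $c(P_0)$ or $c(P_1)$. For any suffix $S'$ with $S_0\subseteq S'\subsetneq S$, the tests of this phase give $c(S')\le t\le c(S\setminus S')$. Hence $c(S')\le c(S)$. In the same way, no member of $\Gamma'$ shorter than $P_0$ has a smaller average than $P_0$.

Suppose that all scans are completed although $\mathrm{hi}(A)>\beta$. Choose $S^*$ with $c(S^*)=\mathrm{hi}(A)$ and $P^*$ with $c(P^*)=\beta$. The suffix $S^*$ was not discarded. Consider the final phase of the scan of their classes. By the previous paragraph, we may assume that $S^*\supseteq S_0$ and $P^*\supseteq P_0$. The tests of the final phase give
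$$c(S_0)\le c(P^*)<c(S^*)\le c(P_0).$$
Hence $I=S^*\setminus S_0$ and $J=P^*\setminus P_0$ are nonempty. In particular, neither class is a singleton.

Subtract $\beta$ from all values and all averages, which does not affect (3). Now $c(P^*)=0$ and $\omega\ge0$. Set $\Delta=-c(S_0)\ge0$ and $\theta=c(I)$. The inequality $c(S^*)>0$ reads
$$g(I)\,\theta>g(S_0)\,\Delta .\tag{4}$$
Thus $\theta>0$. The final phase also gives $\theta\le c(P_0)$, $\theta\le c(P_1)$ and $c(J)\ge-\Delta$. We will derive two upper bounds on $\theta$ that together contradict (4).

Let $V=\ell(B)$, so that $V>c(P_0)>0$, and let $\eta=-c(J)$. Since $c(P^*)=0$, we have $g(P_0)c(P_0)=g(J)\eta$, and so $0<\eta\le\Delta$. As $P_0$ and $P^*$ are in one class, $d(J)\le d(P_0)/4$. By (3),
$$\theta\le c(P_0)=\eta\cdot\frac{d(J)}{d(P_0)}\cdot\frac{V-c(P_0)}{u(J)+\eta}\le\frac14\cdot\frac{V\eta}{V+\eta}\le\frac14\min\{V,\Delta\}.\tag{5}$$

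Next, we show that
$$\theta\le\omega/2.\tag{6}$$
If $V\le2\omega$, this follows from (5), so let $V>2\omega$. The choice of $P_1$ gives $g(P_1)(c(P_1)-\omega)\le-g(P^*)\omega$, that is,
$$0<g(P_1)c(P_1)\le\bigl(g(P_1)-g(P^*)\bigr)\,\omega .$$
Hence $P_1$ is longer than $P^*$. Let $J'=P_1\setminus P^*$. Since $g(J')c(J')=g(P_1)c(P_1)$, we have $c(J')\le\omega$. Using (3) and $d(J')\le d(P^*)/4$, we obtain
$$\theta\le c(P_1)\le\omega\,\frac{g(J')}{g(P^*)}=\omega\cdot\frac{d(J')}{d(P^*)}\cdot\frac{V}{u(J')-c(J')}\le\frac\omega4\cdot\frac{V}{V-\omega}\le\frac\omega2 .$$

Finally, let $x=\ell(I)=\ell(S^*)$. Then $x\ge\omega\ge2\theta$. As $S_0$ and $S^*$ are in one class,
$$d(I)\le (x-\omega)/4\le x/4\qquad\text{and}\qquad d(I)\le d(S_0)/4 .$$
Therefore $u(S_0)\le\frac54x+d(S_0)$. By (3), (5) and (6),
$$\begin{aligned}
\frac{g(I)\,\theta}{g(S_0)\,\Delta}
&=\frac{d(I)}{d(S_0)}\cdot\frac{u(S_0)+\Delta}{x-\theta}\cdot\frac\theta\Delta\\
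&\le2\left(\frac54\cdot\frac{d(I)}{d(S_0)}\cdot\frac\theta\Delta+\frac{d(I)}{x}\cdot\frac\theta\Delta+\frac{d(I)}{d(S_0)}\cdot\frac\theta x\right)
\le2\left(\frac5{64}+\frac1{16}+\frac18\right)<1 .
\end{aligned}$$
This contradicts (4). □

We use Lemma 3 to merge two sorted orderings of disjoint sets of bidders. A *shuffle* of two sequences is an ordering of their union that preserves the order of each. A *best shuffle* is one that maximizes $\Phi$.

Two sorted orderings have a sorted shuffle: cut them into blocks as in Proposition 2(c), and merge the blocks by average. By Proposition 2(a), every best shuffle of two sorted orderings is therefore sorted. The next two lemmas allow us to find a best shuffle recursively. Conditions that involve an empty sequence or a nonexistent piece are regarded as true.

**Lemma 4.** *Let $A=A^-A^+$ and $B=B^-B^+$ be disjoint sequences with $\mathrm{hi}(A^-)\le\mathrm{lo}(B^+)$ and $\mathrm{hi}(B^-)\le\mathrm{lo}(A^+)$. Then a best shuffle of $A^-$ and $B^-$, followed by a best shuffle of $A^+$ and $B^+$, is a best shuffle of $A$ and $B$.*

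*Proof.* Take any shuffle of $A$ and $B$, and move the points of $A^-$ and $B^-$ to the front without changing their relative order. It suffices to show that $\Phi$ does not decrease.

Choose $t$ with $\mathrm{hi}(A^-)\le t\le\mathrm{lo}(B^+)$. The pairs $x\in A^-$, $y\in B^+$ whose order is reversed change $\Phi$ by
$$\sum g_xg_y(c_y-t)+\sum g_xg_y(t-c_x).$$
For a fixed $x$, the points $y$ in these pairs form a prefix of $B^+$, so the first sum is nonnegative. For a fixed $y$, the points $x$ form a suffix of $A^-$, so the second sum is nonnegative. The only other reversed pairs come from $B^-$ and $A^+$, and are treated in the same way. □

**Lemma 5.** *Let $X$ be a segment of a sorted ordering, with first run $E_1$ and last run $E_2$. Then $\mathrm{lo}(X)=\mathrm{lo}(E_1)$ and $\mathrm{hi}(X)=\mathrm{hi}(E_2)$.*

*Proof.* If $E_2\ne X$, then $E_2$ starts at a boundary between two of the blocks in Proposition 2(c). Let $t$ be the average of the block that starts there. By Lemma 2(ii), every segment that ends at this boundary has average at most $t$, and $c(E_2)\ge t$. Hence no suffix of $X$ longer than $E_2$ has average above $c(E_2)$. The other claim is symmetric. □

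The merging procedure is given in Figure 2. Its arguments are segments of the two sorted orderings, divided into pieces. Every piece is a block, and initially the pieces are single points. The doubling in Step 2 ensures that the cost of a failed attempt is paid for by gluing.

> $\mathtt{Merge}(A,B)$:
>
> 0. If $A$ or $B$ is empty, return the other.
> 1. Let $A_1,A_2,\dots$ and $B_1,B_2,\dots$ be the pieces, let $m$ be their total number, and set $h=\lfloor m/2\rfloor$. Find $k$ such that $c(A_k)\le c(B_{h-k+1})$ and $c(B_{h-k})\le c(A_{k+1})$. Let $A^-$ be the first $k$ pieces of $A$, let $B^-$ be the first $h-k$ pieces of $B$, and let $A^+,B^+$ be the remainders.
> 2. For $r=2,4,8,\dots,2^{\lceil\log_2\min\{m,K\}\rceil}$:
>    - Apply $\mathtt{Separate}$ to the last $r$ pieces of the last run of $A^-$ and the first $r$ pieces of the first run of $B^+$. Use the whole run if it is shorter, and skip the call if $A^-$ or $B^+$ is empty. Do the same for $B^-$ and $A^+$.
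>    - In these calls, if a suffix is tested against a prefix and each has at most $r/2$ pieces, answer "$\le$" without calling the oracle.
>    - If a call returns a pair $(S,P)$, glue $S$ into one piece, glue $P$ into one piece, and go to Step 1.
> 3. Return $\mathtt{Merge}(A^-,B^-)$ followed by $\mathtt{Merge}(A^+,B^+)$.

**Fig. 2.** The procedure $\mathtt{Merge}(A,B)$

**Theorem 2.** *If the supports have spread at most $2^b$, then for any probabilities an optimal ordering can be found deterministically in polynomial time, using*
$$O\bigl(nK\log n\,(\log n+b\log K)\bigr)$$
*calls to $\mathtt{Compare}$.*

*Proof.* We first show that Step 1 takes $O(\log m)$ tests. Consider the range of $k$ for which $A$ has at least $k\ge0$ pieces and $B$ has at least $h-k\ge0$ pieces. The first condition is vacuous at the smallest such $k$, and the second is vacuous at the largest. A test of $A_{k+1}$ against $B_{h-k}$ establishes either the first condition for $k+1$ or the second condition for $k$. Binary search therefore finds a suitable $k$.

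The answers supplied without the oracle in Step 2 are true. For $r=2$ this follows from Step 1, and for larger $r$ it follows from the previous round. So Lemma 3 applies. In the last round the runs are covered entirely. If Step 3 is reached, Lemma 5 thus gives the hypotheses of Lemma 4. By induction, $\mathtt{Merge}$ returns a best shuffle.

Now suppose that the two sorted orderings have $m_0$ points in total. Call an execution of Steps 1 and 2 an *attempt*. An attempt that fails in round $r$ makes $O(\log m_0+rb)$ tests. The pair that it finds received the answer "$\ge$", so $S$ or $P$ has more than $r/2$ pieces. Hence the gluing reduces the number of pieces by at least $r/2\ge1$. Over the whole recursion, the failed attempts therefore make $O(m_0(\log m_0+b))$ tests.

Each recursive call has at most one successful attempt, which makes $O(\log m_0+b\min\{m,K\})$ tests. At depth $j$ there are at most $2^j$ calls, each with at most $\lceil m_0/2^j\rceil$ pieces, and an attempt requires $2^j<m_0$. The successful attempts therefore make
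$$O\Bigl(m_0\log m_0+b\sum_{j:\,2^j<m_0}\min\{m_0,2^jK\}\Bigr)=O\bigl(m_0(\log m_0+b\log K)\bigr)$$
tests.

The points of a single bidder form a sorted ordering. We merge these $n+1$ orderings in a balanced binary tree, as in $\mathtt{MergeSort}$. There are $O(\log n)$ levels, and each makes $O(nK(\log nK+b\log K))$ tests. The result is sorted, and hence optimal by Proposition 2. □

*Remark 1.* Both algorithms accept any true answer to a test. They therefore extend to an oracle that errs independently with probability at most $1/3$ on each call. If $Q$ is the bound on the number of tests, taking the majority of $O(\log(Q/\delta))$ calls for each test gives failure probability at most $\delta$.

## 5 Lower bounds

In this section $K\ge3$, and the oracle returns $0$ on ties. Points that are neither top nor bottom points are called *middle* points. We specify distributions through their virtual utilities, using the following lemma.

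**Lemma 6.** *(i) For any support, and any numbers $c_i^k<w_i^k$ with $k<K$, there is a distribution with this support and these virtual utilities. It is given by $s_i^1=1$, $g_i^K=s_i^K$, and*
$$s_i^{k+1}=s_i^k\,\frac{w_i^k-c_i^k}{w_i^{k+1}-c_i^k},\qquad g_i^k=s_i^k\,\frac{w_i^{k+1}-w_i^k}{w_i^{k+1}-c_i^k}\qquad(k<K).\tag{7}$$

*(ii) Suppose that all distributions are regular and $c_i^1<0$ for all $i\ge1$. If $x$ and $y$ have different owners and $c_y>\max\{c_x,0\}$, then $x$ precedes $y$ in every optimal ordering.*

*Proof.* (i) The ratios $s_i^{k+1}/s_i^k$ lie in $(0,1)$, and (7) is a rearrangement of (1).

(ii) Ordering the points by virtual utility selects a point of largest virtual utility on every profile. Since all profiles have positive probability, every optimal ordering must do the same. On the profile that consists of $x$, $y$, and the bottom points of the remaining bidders, the only such point is $y$. □

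### 5.1 Monotone virtual utilities

**Theorem 3.** *Let $n\ge2$ and $K\ge3$, and fix any supports. A randomized algorithm that learns an optimal ordering for all regular distributions on these supports makes at least*
$$\log_2\bigl(\tfrac23\,(n!)^{K-2}\bigr)=\Omega(nK\log n)$$
*calls in the worst case.*

*Proof.* Set $c_i^1=-1$. Give the middle points distinct virtual utilities between $0$ and $\min_iw_i^2$, so that all points $(i,k)$ lie below all points $(j,k+1)$. These distributions are regular. For each $k=2,\dots,K-1$, the points $(1,k),\dots,(n,k)$ may be arranged in any order. This gives $(n!)^{K-2}$ instances, and by Lemma 6(ii) no ordering is optimal for two of them.

Once its random choices are fixed, an algorithm that makes at most $Q$ calls has at most $2^Q$ possible outputs. Its success probability on a uniformly chosen instance is thus at most $2^Q/(n!)^{K-2}$. □

In particular, the $O(nK\log n)$ bound of [3] for regular distributions is tight.

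### 5.2 Nonmonotone virtual utilities

We now construct supports on which every call to $\mathtt{Compare}$ is decided by a single pair of points. The probabilities are chosen so that the products $g_xg_y$ have different orders of magnitude. For the exponents we use the standard quadratic construction of a set with distinct pairwise sums (cf. [4]).

**The supports** Set $N=nK$, $M=100N^3$ and $F=9N^3$. Give the non-bottom points distinct labels $t_x\in\{1,\dots,N\}$. Choose them so that the labels increase along the middle points of each odd bidder, and decrease along the middle points of each even bidder. Set $t_x=0$ for bottom points, and define
$$e_x=3N^2t_x+t_x^2\le4N^3 .$$
The sum $e_x+e_y$ is less than $F$. It determines $t_x+t_y$ and $t_x^2+t_y^2$, and hence the unordered pair $\{t_x,t_y\}$.

Let $\hat g_x=M^{-e_x}$ for each non-bottom point, and give each bidder's remaining mass to his bottom point. Put $\hat s_i^k=\sum_{l\ge k}\hat g_i^l$ and
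$$w_i^k=M^{iF}\,\hat s_i^K/\hat s_i^k .$$
These values increase with $k$, and satisfy $w_i^1\ge M$ and $w_i^K=M^{iF}$. They are rational numbers of polynomial size.

**The distributions** In the instance $\mathcal D_0$, we set $c_i^1=-i$. Every middle point of bidder $i$ has virtual utility $2i-1$ if $i$ is odd, and $2i$ if $i$ is even. This instance is regular.

A *candidate* is a pair $(a,a')$, where $a$ is a middle point of an odd bidder $i<n$ and $a'$ is a middle point of bidder $i+1$. The number of candidates is
$$T=\lfloor n/2\rfloor(K-2)^2 .$$
The instance $\mathcal D_{a,a'}$ is obtained from $\mathcal D_0$ by raising $c_a$ from $2i-1$ to $2i+1$, and lowering $c_{a'}$ from $2i+2$ to $2i$.

In all these instances, the virtual utilities of the non-top points are integers of absolute value at most $N$. Points with different owners have different virtual utilities. For such points $x$ and $y$, the sign of $c_x-c_y$ is the same in $\mathcal D_0$ and in $\mathcal D_{a,a'}$ unless $\{x,y\}=\{a,a'\}$.

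If all the numbers $c_i^k$ with $k<K$ were zero, (7) would give $g=\hat g$. In our instances, $g_x/\hat g_x$ is therefore a product of at most $2K$ factors of the form $(1-c/w)^{\pm1}$, with $|c/w|\le N/M$. Also, $\prod_i\hat g_i^1\ge1-N/M$. Consequently, in each instance, every set $U$ of points with distinct owners satisfies
$$\tfrac12M^{-e(U)}\le\prod_{x\in U}g_x\le2M^{-e(U)},\qquad\text{where } e(U)=\sum_{x\in U}e_x .\tag{8}$$

**Lemma 7.** *For any valid orderings $\pi$ and $\pi'$, there is at most one candidate $(a,a')$ for which the sign of $R(\pi)-R(\pi')$ under $\mathcal D_{a,a'}$ differs from its sign under $\mathcal D_0$.*

*Proof.* Call an ordered pair $(x,y)$ of distinct points a *conflict* if, on some profile, $x$ wins under $\pi$ and $y$ wins under $\pi'$. The set of conflicts does not depend on the instance, and the two points of a conflict have different owners. Let $p(x,y)$ be the probability of this event. By Proposition 1,
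$$R(\pi)-R(\pi')=\sum_{\text{conflicts }(x,y)}p(x,y)\,(c_x-c_y).\tag{9}$$
If there are no conflicts, this is zero in every instance. Assume that there is at least one.

We first estimate each term. Clearly $p(x,y)\le g_xg_y$. Lowering the realized points of the remaining bidders changes neither winner, so the event contains the profile made of $x$, $y$ and bottom points. By (8),
$$\tfrac12M^{-e_x-e_y}\le p(x,y)\le2M^{-e_x-e_y}.$$
Let $h$ be the largest $i$ such that $(i,K)\in\{x,y\}$, or $0$ if there is no such $i$. Then $\frac12M^{hF}\le|c_x-c_y|\le2NM^{hF}$. The term of $(x,y)$ in (9) thus has absolute value between $\frac14M^{E}$ and $4NM^{E}$, where
$$E=E(x,y)=hF-e_x-e_y .$$

Next, we claim that different conflicts have different exponents $E$. The residue of $E$ modulo $F$ determines $e_x+e_y$, and hence the non-bottom points of the conflict. Let $z$ and $z'$ be the last bottom points of $\pi$ and $\pi'$, respectively. No point that precedes $z$ can win under $\pi$, and likewise for $z'$ and $\pi'$. So a bottom point that wins under $\pi$ is $z$, and one that wins under $\pi'$ is $z'$. There are three cases.

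- With two non-bottom points $x$ and $y$, the possible conflicts are $(x,y)$ and $(y,x)$. They require opposite orders of $x$ and $y$ in $\pi$.
- With one non-bottom point $x$, the possible conflicts are $(x,z')$ and $(z,x)$. The first requires $x$ to follow $z$ in $\pi$, and the second requires $x$ to precede $z$.
- With no non-bottom points, the only possible conflict is $(z,z')$.

This proves the claim.

The exponents are distinct integers, and $\frac14>4N/(M-1)$. Hence the term with the largest exponent exceeds, in absolute value, the sum of all other terms. Its conflict $(x,y)$ is the same in every instance, and (9) has the sign of $c_x-c_y$. This sign differs between $\mathcal D_0$ and $\mathcal D_{a,a'}$ only if $\{a,a'\}=\{x,y\}$. □

**Lemma 8.** *For every candidate $(a,a')$, no ordering is optimal for both $\mathcal D_0$ and $\mathcal D_{a,a'}$.*

*Proof.* Let $\pi$ be optimal for $\mathcal D_0$, and let $i$ be the owner of $a$. By validity and Lemma 6(ii), the middle points of bidder $i$ are consecutive in $\pi$, come after all bottom points, and are immediately followed by the middle points of bidder $i+1$. Let $S$ consist of $a$ and the later middle points of bidder $i$. Let $P$ consist of $a'$ and the earlier middle points of bidder $i+1$. Then $S$ immediately precedes $P$ in $\pi$.

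Now consider $\mathcal D_{a,a'}$. The point $a$ has the smallest label in $S$, so (8) gives $g(S\setminus\{a\})\le4Kg_a/M<g_a/3$. Therefore $c(S)>2i+\frac12$. In the same way, $a'$ has the smallest label in $P$, and $c(P)<2i+\frac12$. Since all bottom points precede $S$, Lemma 1 applies with $p>0$. It shows that exchanging $S$ and $P$ strictly increases the revenue. □

**Theorem 4.** *For all $n\ge2$ and $K\ge3$, there are supports of polynomial size with the following property. Every deterministic algorithm that learns an optimal ordering for all distributions on these supports makes at least $\lfloor n/2\rfloor(K-2)^2$ calls on some instance. Every randomized algorithm makes at least one third as many in expectation.*

*Proof.* Run the algorithm on $\mathcal D_0$. Say that a call *exposes* a candidate $(a,a')$ if it would receive a different answer under $\mathcal D_{a,a'}$. By Lemma 7, each call exposes at most one candidate. If $(a,a')$ is never exposed, then the execution on $\mathcal D_{a,a'}$ with the same random choices is identical, and has the same output.

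By Lemma 8, a deterministic algorithm must therefore expose all $T$ candidates. For a randomized algorithm, the output is optimal for $\mathcal D_0$ with probability at least $2/3$ when it is run on $\mathcal D_0$, and with probability at most $1/3$ when it is run on $\mathcal D_{a,a'}$. So each candidate is exposed with probability at least $1/3$, and the expected number of calls on $\mathcal D_0$ is at least $T/3$. □

Since $\lfloor n/2\rfloor(K-2)^2\ge nK^2/27$, Theorems 1–4 give our main result.

**Corollary 1.** *Let $n\ge2$ and $K\ge3$. For both deterministic and randomized algorithms, the worst-case number of calls to $\mathtt{Compare}$ needed to learn an optimal ordering is $\Theta(nK^2+nK\log n)$. For any supports consisting of integers bounded by a fixed polynomial in $nK$, this number is $\Omega(nK\log n)$ and $O(nK\log^3(nK))$.*

*Remark 2.* The hard instance $\mathcal D_0$ is itself regular. The $\Omega(nK^2)$ calls are spent on confirming that no flattening is needed, and the promise of regularity is what saves them in the $O(nK\log n)$ algorithm of [3].

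*Remark 3.* If exponentially long values are allowed, the bound of Theorem 4 also holds for an oracle that compares arbitrary deterministic truthful auctions with threshold payments. Take $e_x=2^{t_x}$ for non-bottom points and $F=2^{N+2}$. Replace (9) by the sum over individual profiles $U$ on which the two winners differ. The term of $U$ has exponent $hF-e(U)$, and these exponents are distinct because $e(U)<F$ determines $U$. The rest of the proof is unchanged.

## 6 Conclusions

We have determined, up to a constant factor, the worst-case number of exact revenue comparisons needed to learn an optimal finite support auction for $n\ge2$ independent bidders with $K\ge3$ values each. The quadratic dependence on $n$ in the bound of [3] can be removed. The quadratic dependence on $K$ cannot be removed in general, but it disappears when the values are integers of moderate size.

The exact dependence on the spread remains open. Theorem 2 is nearly tight when $b$ is polylogarithmic in $nK$, while Theorem 4 uses a polynomially large $b$, and we do not know the complexity in between. It would also be interesting to find analogues of our algorithms for an oracle that may err whenever the two revenues are within $\epsilon$ of each other. Our proofs do not cover this case, since a test scales the difference of two averages by probabilities that may be arbitrarily small. Finally, one can ask how the bounds change under other restricted forms of feedback, such as the combinations of samples and pricing queries studied for a single buyer in [8].
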